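# The Exact Slip Margin of a Velocity-Commanded Wheeled Robot with Unknown Time-Varying Input Delay and Unknown Speed Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position tracking is considered for a velocity-commanded wheeled robot whose input delay varies arbitrarily in an interval $[H_0,H]$. The yaw rate is disturbed by a slip of size at most $c$. The forward speed is multiplied by a positive time-varying gain, and the position is disturbed by skid. The gain, its reciprocal and the skid are bounded, but the controller must work whatever their bounds are. This is shown to be possible if $cD<\pi/2$ and impossible for every causal controller if $cD>\pi/2$, where $D=H$ for $H\le 2H_0$ and $D=H+(H-2H_0)^2/(4(H-H_0))$ otherwise. Variation of the delay by up to a factor of two therefore costs nothing. When the delay has no positive lower bound, the supremum of the allowable delays is $2\pi/(5c)$. One adaptive controller, which knows none of the bounds, covers the whole region $cD<\pi/2$.

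**Index Terms:** Adaptive-robust control, delay margin, fundamental limitations, input delay, wheeled mobile robot.

## I. Introduction

### A. Background and Motivation

Commands sent to a mobile robot arrive late, and the lateness is seldom constant or known. Roy and Kar [1] set two objectives for this situation. A controller should tolerate any variation of the delay within a stated range, and it should tolerate bounded uncertainty without knowing the bound. Their maximum allowable delay depends on design parameters alone, and the size of the uncertainty affects only the ultimate error.

They test their controller on a wheeled mobile robot (WMR), count slip and skid among the uncertainties, and report the position error. Their theorems concern fully actuated systems and do not cover that error. This paper asks how far any controller can meet the two objectives for the position of a WMR.

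Earlier work falls into two groups, of which the first gives designs. For uncertain Euler–Lagrange and similar systems, ultimate boundedness is obtained under a known delay in [2] and under an unknown slowly varying delay in [3]. Predictor feedback stabilizes the undisturbed unicycle for arbitrarily long known delays [4], even when the two inputs have different delays [5]. Slip and skid are treated without delay in [6], [7]. These conditions are sufficient only.

The second group gives limits. The achievable margin for a constant delay under linear time-invariant control is bounded in [8], [9]. Exact limits over all causal controllers are known for scalar discrete-time plants with an uncertain nonlinearity [10] or a random actuator gain [11]. The last of these is closest in spirit, since an uncertain heading acts as an uncertain complex gain. For a WMR, however, that gain has memory and is itself steered through the uncertain delay.

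### B. Contribution

For delays in $[H_0,H]$, define the *effective delay*

$$
D=\begin{cases}H, & H\le 2H_0,\\[1mm] H+\dfrac{(H-2H_0)^2}{4(H-H_0)}, & H>2H_0.\end{cases}\tag{1}
$$

The following results are proved for the kinematic model (2), with yaw slip bounded by $c$.

(i) One adaptive controller makes the position error uniformly ultimately bounded (UUB) whenever $cD<\pi/2$. It needs no bound on the delay, slip, speed gain or skid (Theorem 1).

(ii) If $cD>\pi/2$, there is a bounded range of positive speed gains for which no causal controller achieves UUB about a bounded reference. This holds even if all bounds are known and there is no skid (Theorem 2).

(iii) If $H_0=0$ and $\pi/3<cH<2\pi/5$, the position can be controlled although the heading cannot be confined to a half-circle (Theorem 1 and Proposition 1).

The boundary case $cD=\pi/2$ is not decided.

Several ingredients are borrowed. Spinning a unicycle while modulating its speed appears in [12]. Switching through a list of candidate controllers goes back to [13], [14]. Holding a command is represented by a sawtooth delay, as in [15]. The random slip used below is a continuous-phase modulation signal of the kind described in [16].

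### C. Notations

The plane is identified with $\mathbb C$. For real $x$, $x^{\pm}=\max(\pm x,0)$ and $\operatorname{sat}(x)=\min(x^+,\pi)$. The Lebesgue measure of a set $E$ is $|E|$, and $\mathbb E$ denotes expectation.

### D. Organization

Section II formulates the problem, constructs the controller and proves the matching limit. Section III evaluates the limit for the delay ranges of [1]. Section IV concludes.

## II. Controller Design and Its Limit

### A. Problem Formulation and Objective Definition

Let $z\in\mathbb C$ be the midpoint of the axle and $\phi\in\mathbb R$ the heading. A *command* is a pair $(v,\omega)\in\mathbb R^2$ of speed and turning rate. The robot obeys

$$
\dot z=g(t)\,v(\sigma(t))\exp(i\phi)+\xi(t),\qquad
\dot\phi=\omega(\sigma(t))+\eta(t),\qquad
\sigma(t)=t-h(t).\tag{2}
$$

Here $g$ is the speed gain, $\xi$ the skid and $\eta$ the yaw slip. The two components of a command share one delay. Commands issued before time $0$ are zero. The reference $z^d$ is Lipschitz, and $e=z-z^d$.

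**Assumption 1.** The uncertainties are measurable and satisfy

$$
H_0\le h(t)\le H,\qquad |\eta(t)|\le c,\qquad \kappa^{-1}\le g(t)\le\kappa,\qquad |\xi(t)|\le V,
$$

where $H_0,V\ge0$, $H,c>0$ and $\kappa\ge1$. This class is denoted by $\mathcal U(H_0,H,c,\kappa,V)$.

**Assumption 2.** The command at time $t$ is a function of $t$, the reference, and the history of $(z,\phi)$ on $[0,t]$. For every uncertainty in the class, the closed loop has a solution on $[0,\infty)$ with locally integrable inputs.

No continuity, finite memory or input bound is required of the controller.

The error is *UUB over a class* if there is $\rho$ with the following property. For every $r_0$ there is $T_0$ such that $|e(0)|\le r_0$ implies $|e(t)|\le\rho$ for all $t\ge T_0$, all initial headings and all uncertainties in the class.

For a given slip bound $c$, the objectives of [1] take the following form.

**O1:** Achieve UUB however the delay varies in $[H_0,H]$.

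**O2:** Achieve this for every $\kappa$ and $V$, without knowing them.

Throughout, $J=H-H_0$. For $H_0\le H/2$, (1) can be written as

$$
D=H+\frac{(J-H_0)^2}{4J}=J+\frac{H^2}{4J}.\tag{3}
$$

### B. Adaptive Controller

The design uses the fact that a turning command cannot be applied without the speed issued with it. The speeds are graded so that the commands needed to turn the robot away from the target produce more progress than all later commands can undo.

Call $p=(H_0,H,c,\kappa,V)$ a *candidate* if $H_0\le H/2$ and $cD<\pi/2$. For a candidate, define in order

$$
b=\frac12\Big(c+\frac{\pi}{2D}\Big),\qquad
\gamma=\frac{\pi-2bD}{4},\qquad
\mu=\frac{\gamma J}{2\pi},\qquad
q=\frac{\mu\sin\gamma}{\kappa},
$$

$$
K_2=\frac{2\kappa}{q},\qquad
q_1=\frac q4\exp(-2HK_2),\qquad
K_1=\frac{\kappa}{q_1},\qquad
T_1=H_0+\frac{2\pi}{b-c},
$$

$$
T=T_1+4H,\qquad
a=\frac{2VT+2}{q_1},\qquad
M=\kappa Ta\exp(K_1T_1),\qquad
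R=\frac{M^2}{2}.
$$

A *manoeuvre* starts at a time $t_0$ such that $(0,b)$ has been issued throughout $(t_0-H,t_0]$. Let $n=-e(t_0)/|e(t_0)|$, with $n=1$ if $e(t_0)=0$. Put

$$
y=\phi-\arg n+\pi/2,\qquad\text{so that}\qquad \operatorname{Re}\big(\bar n\exp(i\phi)\big)=\sin y.\tag{4}
$$

The manoeuvre has three phases.

1. *Rise.* Issue $v=a\exp(K_1(t-t_0))$ and $\omega=b$ on $(t_0,t_c]$. Here $t_c$ is the first time $t\ge t_0+H_0$ at which $y\equiv2\gamma\pmod{2\pi}$.
2. *Decay.* Put $\hat a=a\exp(K_1(t_c-H_0-t_0))\ge a$. On $(t_c,t_c+3H]$ issue
$$
v=\hat a\exp(-K_2(t-t_c)),\qquad \omega=b-\frac{\operatorname{sat}(\phi(t)-\phi(t_c))}{J}.
$$
3. *Rest.* Issue $(0,b)$ on $(t_c+3H,t_c+4H]$.

The manoeuvre *fails* in either of two situations:

- The time $t_c$ has not occurred by $t_0+T_1$. The manoeuvre then stops.
- It starts with $|e(t_0)|\ge R$ and ends with $|e|>|e(t_0)|-1$.

Enumerate the candidates with rational entries as $p_1,p_2,\dots$, and activate $p_1$ at time $0$. A newly activated candidate issues its command $(0,b)$ for $H+1$ time units and then performs manoeuvres consecutively. After a failure, the next candidate is activated.

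Within each phase the commands are Lipschitz functions of the heading. The closed loop therefore has a unique solution by the usual contraction argument.

### C. Stability Analysis

In the next two lemmas, $p$ is a candidate, the uncertainty belongs to $\mathcal U(p)$, and $|\dot z^d|\le V$.

During the rise $\dot\phi\ge b-c$, so $t_c\le t_0+T_1$. Shift time so that $t_c=0$, and put $x(t)=\phi(t)-\phi(0)$. Since $|\eta|\le b$, almost everywhere on $[0,3H]$,

$$
-\frac{k(t)}{J}\le\dot x(t)\le 2b-\frac{k(t)}{J},\qquad
k(t)=\begin{cases}\operatorname{sat}\big(x(\sigma(t))\big),&\sigma(t)>0,\\ 0,&\sigma(t)\le0.\end{cases}\tag{5}
$$

Let $t^*$ be the first time in $[0,3H]$ at which $x$ leaves $(-\gamma,\,2bD+\gamma)$, with $t^*=3H$ if there is none. On $[0,t^*]$ we have $y\in[\gamma,\pi-\gamma]$ modulo $2\pi$. Define

$$
s^*=t^*-H,\qquad E=\{t\in[0,t^*]: -H_0<\sigma(t)\le s^*\}.
$$

The commands applied on $E$ can no longer be applied after $t^*$.

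**Lemma 1.** *One has $s^*>0$ and $|E|\ge\mu$.*

*Proof.* Write $m=|E|$. If $t>J$, then $\sigma(t)>-H_0$. If $t\le t^*-J$, then $\sigma(t)\le s^*$. Hence $(J,t^*-J]\subset E$, and

$$
t^*\le 2J+m.\tag{6}
$$

**Case (i):** $t^*=3H$. Then $s^*=2H$, and (6) gives $m\ge H\ge\mu$.

**Case (ii):** $x(t^*)=-\gamma$. Let $E'=\{t\in E:\sigma(t)>0\}$. Let $X\ge0$ be the maximum of $x$ on $\{0\}\cup[(s^*)^+,t^*]$, attained at $s_1$.

On $E'$ we have $k\le\pi$. At any other time in $[0,t^*]$ with $k\ne0$, we have $\sigma(t)>(s^*)^+$, and therefore $k\le X$ and $t>t^*-J$. Integrating (5) from $s_1$ gives

$$
-\gamma=x(t^*)\ge X-J\,\frac XJ-\frac{\pi|E'|}{J}.
$$

Thus $m\ge|E'|\ge\gamma J/\pi\ge\mu$. Since $E'$ is nonempty, $s^*>0$.

**Case (iii):** $x(t^*)=2bD+\gamma$. By (5), $x(t)\le2bt$. Hence $t^*>D\ge H$ and $s^*>0$.

Now let $X$ be the minimum of $x$ on $[s^*,t^*]$, attained at $s_1$. Then $-\gamma\le X\le\min(\pi,2bs^*)$. Put $\ell=t^*-\max(s_1,J)$. Every $t\in(t^*-\ell,t^*]$ outside $E$ has $\sigma(t)>s^*$, and so $k(t)\ge X$. Integrating (5) from $s_1$ gives

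$$
x(t^*)\le Q+\frac{\pi m}{J},\qquad Q=X\Big(1-\frac{\ell}{J}\Big)+2b(t^*-s_1).\tag{7}
$$

Note that $t^*-s_1\le H$ and $2bJ\le2bH\le 2bD<\pi$. There are three possibilities.

- If $\ell>J$, then $\ell-J\le m$ by (6). Hence $Q\le\gamma m/J+2bH$.
- If $\ell\le J$ and $s_1\ge J$, then $t^*-s_1=\ell$, so $Q$ is a convex combination of $X$ and $2bJ$. By (6), $s^*\le J+m$. Hence $Q\le2b(J+m)$.
- If $\ell\le J$ and $s_1<J$, then $\ell=s^*+H_0$. By (3),
$$
Q\le 2b\,\frac{s^*(J-H_0-s^*)}{J}+2bH\le2bD.
$$

In each of them $Q\le2bD+\pi m/J$. Then (7) gives $\gamma\le2\pi m/J$, which is $m\ge\mu$. ∎

**Lemma 2.** *The manoeuvre lasts at most $T$ and does not fail.*

*Proof.* The bound on the duration follows from $t_c\le t_0+T_1$. The displacement caused by the commands is

$$
d=\int_{t_0}^{4H}g\,v(\sigma)\exp(i\phi)\,dt,\qquad |d|\le M.
$$

By (4), its component along $n$ is $G=\int g\,v(\sigma)\sin y\,dt$. All speeds are nonnegative. Split this integral into three parts.

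- For $t<0$ we have $\sigma(t)\le t-H_0$, so $v(\sigma)\le\hat a\exp(K_1t)$. This part is at least $-\kappa\hat a/K_1=-\hat aq_1$.
- On $[0,t^*]$ we have $\sin y\ge\sin\gamma$. Speeds issued in $(-H_0,0]$ are at least $\hat a$, so $v(\sigma)\ge\hat a\exp(-K_2s^*)$ on $E$. By Lemma 1, this part is at least $\hat aq\exp(-K_2s^*)$.
- For $t>t^*$ we have $\sigma(t)\ge t-H>0$, so $v(\sigma)\le\hat a\exp(-K_2(t-H))$. This part is at least $-\hat a(q/2)\exp(-K_2s^*)$.

Since $s^*\le2H$, it follows that $G\ge\hat aq_1\ge2VT+2$.

Suppose that $r_0=|e(t_0)|\ge R$. Then

$$
|e(t_0)+d|=\sqrt{r_0^2-2r_0G+|d|^2}\le r_0-G+\frac{M^2}{2r_0}\le r_0-2VT-1.
$$

Skid and reference motion add at most $2VT$. ∎

**Theorem 1.** *For every Lipschitz reference and every class $\mathcal U(H_0,H,c,\kappa,V)$ with $cD<\pi/2$, the controller of Section II-B issues bounded commands and makes the error UUB.*

*Proof.* Replacing $H_0$ by $\min(H_0,H/2)$ enlarges the class and leaves $D$ unchanged. By continuity of $D$, the class is therefore contained in $\mathcal U(p_N)$ for some $p_N$ whose last entry also bounds $|\dot z^d|$. By Lemma 2, $p_N$ never fails, so no later candidate is activated.

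Consequently the commands are bounded and $|\dot e|\le L$, with constants that depend only on $p_1,\dots,p_N$. Divide time into episodes, each of which is either an activation period or a manoeuvre. Let $\bar T$ bound their lengths, and let $\bar R$ be the largest radius $R$ among $p_1,\dots,p_N$.

At most $2N$ episodes are activation periods or failed manoeuvres. Each of these increases $|e|$ by at most $L\bar T$. Every other episode that starts with $|e|\ge\bar R$ decreases $|e|$ by at least $1$. Hence some episode starts with $|e|<\bar R$ no later than

$$
\bar T\big(|e(0)|+2N(L\bar T+1)+1\big).
$$

At any later time, counting from the most recent such episode gives $|e|\le\bar R+(2N+2)L\bar T$. ∎

### D. The Matching Limit

**Theorem 2.** *Let $cD>\pi/2$. There is $\kappa$, depending only on $H_0$, $H$ and $c$, with the following property. For every initial heading there is a unit vector $n$ such that, for every controller, initial position and $V\ge0$, there are arbitrarily large times $t$ at which some uncertainty in $\mathcal U(H_0,H,c,\kappa,V)$ gives*

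$$
\operatorname{Re}\big(\bar n\,(z(t)-z(0))\big)\le-Vt.\tag{8}
$$

*In particular, no controller makes the error UUB over this class for a bounded reference, even when $V=0$.*

*Proof.* The last statement follows from (8) by taking $z(0)=-Ln$ with $L$ arbitrarily large. To prove (8), take $\xi=-Vn$. It remains to show that the commands contribute nothing positive along $n$.

**Case (i):** $H\le2H_0$, so that $cH>\pi/2$.

Take $h\equiv H$ and any $n$. Choose an integer $N\ge3$ and $c'\in(0,c]$ such that, with $\Delta=H/N$,

$$
\beta=(N-1)c'\Delta\in(\pi/2,\pi).
$$

Let $a_0,a_1,\dots$ be independent uniform signs, and set $\eta=c'a_k$ on $I_k=[k\Delta,(k+1)\Delta)$. On $I_k$, put $g=1+\lambda$ if $k\ge N$ and $a_{k-N+1}=\dots=a_{k-1}$, and put $g=1$ otherwise. Here

$$
\lambda=2^{N-2}\cos^{N-1}(c'\Delta)/|\cos\beta|>0,\qquad \kappa=1+\lambda.
$$

Fix $t\in I_k$ with $k\ge N$, and let $S=c'\Delta(a_{k-N+1}+\dots+a_{k-1})$. Then

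$$
\mathbb E[g(t)\exp(iS)]=\cos^{N-1}(c'\Delta)+\lambda\,2^{2-N}\cos\beta=0.
$$

The commands issued up to $t-H$ depend only on $a_0,\dots,a_{k-N}$. Hence $v(t-H)\exp(i(\phi(t)-S))$ is independent of the signs in $S$, and $\mathbb E\,\dot z(t)=\xi$. The same holds for $t<H$, when the applied speed is zero.

Thus $\mathbb E\,z(t)=z(0)+\xi t$. For each $t$, one of the finitely many relevant sign patterns satisfies (8).

**Case (ii):** $H>2H_0$.

A command issued at time $s$ is called *available* on $[s+H_0,s+H]$. It is applied by setting $h(t)=t-s$. Let $y$ be as in (4). The delay and slip will be chosen so that every selected command spends a definite time on each side of $\sin y=0$. The gain will then favour the side on which that command moves the robot against $n$.

*Constants.* Put

$$
r=H/2,\qquad t_d=r-H_0=J-r>0,\qquad \delta=(2cD-\pi)/H>0.
$$

Choose $0<\epsilon\le\min(1/2,c,\delta/2)$ so small that, with $\alpha=\epsilon^2$ and $\theta=9\epsilon$,

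$$
\theta\le\min(t_d,J/4),\qquad
\epsilon J+\frac{4\pi\theta}{J}\le\frac{\delta r}{2},\qquad
4\pi\theta\le\delta r(r-2\theta).\tag{9}
$$

The last inequality implies

$$
\Big(\frac{\Lambda}{\tau}+\frac\delta2\Big)(\tau-2\theta)\ge\Lambda
\qquad\text{for } 0\le\Lambda\le\pi,\ \tau\ge r.\tag{10}
$$

To *select* a command means two things. The command is paired with a constant slip that gives $y$ a nonzero rate. The pair is then applied at once for as many complete turns as fit in time $\alpha$, possibly none. This leaves $y$ unchanged modulo $2\pi$.

*Stages.* The construction proceeds in stages, each of which starts in the following situation.

> (P) The angle $y$ is at distance $2\alpha$ from a multiple of $\pi$. A command $A$ is available for the next $\theta$ time units and, with a specified constant slip, moves $y$ towards that multiple at speed at least $\epsilon$.

Choose $n$ so that $y(0)=-2\alpha$. Then (P) holds initially, with the zero command issued at time $-H_0-J/2$ and slip $c$. Below, time is measured from the start of the stage.

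*Step 1.* Select the command $B$ issued at time $-H_0$, which is available on $[0,J]$. Give it slip $c$ if $\omega_B\ge0$ and $-c$ otherwise. It moves $y$ at speed $w=|\omega_B|+c$.

- If $A$ and $B$ move $y$ in the same direction, apply $A$ through an angle $\alpha$, then $B$ through $2\alpha$, then $A$ through $\alpha$.
- Otherwise, apply $A$ through $4\alpha$ and then $B$ through $4\alpha$.

This step ends at a time $t_1\le\alpha+8\alpha/\epsilon\le\theta$. On each side of the multiple of $\pi$, both $A$ and $B$ have swept an arc on which $|\sin y|$ has integral at least $1-\cos\alpha$.

Shifting $y$ by a multiple of $\pi$, or reversing the signs of $y$, $\omega$ and $\eta$, changes at most the sign of $\sin y$. For the rest of the stage we may therefore assume $y(t_1)=2\alpha$ and $\omega_B\ge0$.

*Step 2.* If $\omega_B\le c-\epsilon$, then (P) holds for $B$ with slip $-c$, and a new stage starts.

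Otherwise $w>2c-\epsilon$. Apply $B$ with slip $c$ until time $t_d$. Here and in Step 3, the stage ends at once if $y$ reaches $\pi-2\alpha$ while $B$ is applied. This can only happen by time $J-\theta$, so (P) then holds for $B$ with slip $c$.

*Step 3.* Let $C$ be the command issued at time $t_d$. It is available on $[r,r+J]$. Define

$$
F(w)=\frac{wt_d+(w-2c)^+H_0}{J}.
$$

(a) Suppose $c-\omega_C\ge F(w)+\delta$. Apply $B$ until time $r$ with slip $-\min(c,\omega_B)$, so that $\dot y=(w-2c)^+$. If the stage has not ended, then $\Lambda=y(r)-2\alpha$ satisfies $0\le\Lambda\le\min(\pi,JF(w))$.

Select $C$ with slip $-c$. It moves $y$ downwards at speed at least $\Lambda/J+\delta$. By (10), it brings $y$ back to $2\alpha$ by time

$$
r+\alpha+J-2\theta\le r+J-\theta.
$$

So (P) holds for $C$.

(b) Suppose instead that $w'=c+\omega_C>2c-F(w)-\delta$. Apply $B$ with slip $c$ until time $J-\theta\ge r$. If the stage has not ended, the angle $\Lambda$ remaining to $\pi-2\alpha$ satisfies

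$$
0<\Lambda\le\pi-w(J-2\theta).
$$

In particular, $w\le2\pi/J$.

The function $\Phi(w)=wJ+(2c-F(w))r$ is piecewise linear. Its slopes are $J-t_dr/J$ and $J-r^2/J$, both of which lie in $[0,J]$. By (3),

$$
\Phi(2c)=2c\,(J+r^2/J)=2cD=\pi+2\delta r.
$$

Hence $\Phi(w)\ge\pi+2\delta r-\epsilon J$. Using (9),

$$
w'r>\Phi(w)-wJ-\delta r\ge\Lambda+\delta r-\epsilon J-2\theta w\ge\Lambda+\delta r/2.
$$

Select $C$ with slip $c$. It moves $y$ upwards at speed $w'\ge\Lambda/r+\delta/2\ge\epsilon$. By (10), it brings $y$ to $\pi-2\alpha$ by time

$$
J-\theta+\alpha+r-2\theta\le r+J-\theta.
$$

So (P) again holds for $C$.

Every decision uses only commands already issued. The construction is therefore well defined for every causal controller.

*Choice of the gain.* Put $\nu=\alpha(1-\cos\alpha)/(2\pi)$. At the end of any Step 1, every selection made so far satisfies

$$
\int(\sin y)^+dt\ge\nu,\qquad\int(\sin y)^-dt\ge\nu,\tag{11}
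$$

where the integrals run over the times at which that selection was applied.

To see this, let $u$ be the speed of $y$ under the selected pair. If $u\ge2\pi/\alpha$, at least $u\alpha/(4\pi)$ complete turns were made, and each contributes $2/u$ to both integrals. If $u<2\pi/\alpha$, the arcs of Step 1 contribute at least $(1-\cos\alpha)/u\ge\nu$. A command $B$ sweeps these arcs in its own stage. A command $C$ sweeps them in the next stage, as $A$, with the same slip.

By (11) for $B$, every stage lasts at least $\nu$, so the stages cover $[0,\infty)$.

Let $\kappa=\sqrt{J/\nu}\ge1$. Set $g=\kappa$ when $v(\sigma)\sin y<0$, and $g=1/\kappa$ otherwise. A selection with commanded speed $v$ is applied for a total time of at most $J$. By (11), its contribution along $n$ up to the end of any Step 1 is at most

$$
|v|\,(J/\kappa-\kappa\nu)=0.
$$

The initial zero command contributes nothing. Thus (8) holds at the end of every Step 1. ∎

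**Remark 1.** The value of $\kappa$ supplied by the proof tends to infinity as $cD$ decreases to $\pi/2$. The margin $\pi/(2D)$ is thus exact for O1 and O2 together. For one fixed $\kappa$ the margin may be larger, but it never exceeds $\pi/H$. Indeed, Case (i) also works with $N=2$, $c'=\pi/H$ and $g\equiv1$, since then $\mathbb E\exp(iS)=0$.

**Remark 2.** Case (i) uses only the fact that the wheel speeds at time $t$ are determined by information available at time $t-H$. It therefore also applies when delayed torques drive the wheels through causal dynamics that are unaffected by the slip and the gain. For such a robot, $cH\le\pi/2$ is still necessary for O1 and O2.

A common way to steer a WMR is to keep it facing the target and drive forward. The next result shows that this cannot reach the margin. Its proof uses the extremal delay of the Myshkis–Yorke $3/2$ theorem [17].

**Proposition 1.** *Let $H_0=0$ and $cH>\pi/3$. No controller keeps the heading in a fixed closed half-circle from a fixed time onwards for all admissible delays and slips.*

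*Proof.* Suppose that $y=\phi-\phi_0$, for some constant $\phi_0$, stays in $[0,\pi]$ modulo $2\pi$ for $t\ge T_0$. Any command issued at a time $s\ge T_0$ can be held for time $H$ with $\eta=-c$. Along every admissible trajectory it must therefore satisfy

$$
\omega(s)\ge c-y(s)/H.
$$

Fix $\epsilon>0$ and repeat such holds. Some held command must have $\omega(s_0)\ge c-\epsilon$, since otherwise $y$ decreases without bound. Hold that command with $\eta=c$ instead. Then $y(s_0+u)=y_0+wu$ for $0\le u\le H$, where $y_0=y(s_0)$ and $w\ge2c-\epsilon$.

Continue with $h=H$ and $\eta=c$. This gives

$$
y(s_0+2H)\ge y_0+wH+\int_0^H\Big(2c-\frac{y_0+wu}{H}\Big)du=2cH+\frac{wH}{2}\ge3cH-\frac{\epsilon H}{2}.
$$

The right side exceeds $\pi$ for small $\epsilon$, which is a contradiction. ∎

***Comparison with the existing results:***

- The allowable delay in [1] does not depend on the size of the uncertainty. Theorem 2 shows that no redesign can provide such a bound for the position of the robot (2). Theorem 1 shows that the yaw slip is the only uncertainty in (2) whose size must be restricted.
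- The designs in [4], [5] allow any known delay for the undisturbed unicycle. Under O2, a yaw slip of size $c$ limits even a known constant delay to $\pi/(2c)$.
- Unlike [2], [3], Theorem 1 places no restriction on the rate of change of the delay. Unlike the bounds in [8], [9], Theorem 2 applies to nonlinear, time-varying and adaptive controllers.

## III. Application: The Delay Ranges of the PIONEER-3 Experiments

Table I evaluates the margin for the four delay profiles of [1] and for the allowable range stated there. Only the range of each profile is taken to be known.

**Table I.** Effective delay and slip margin for model (2).

| Delay in [1] | $[H_0,H]$ (ms) | $D$ (ms) | $\pi/(2D)$ (rad/s) |
|---|---|---|---|
| S1 | $[20,100]$ | 111.25 | 14.12 |
| S2 | $[5,125]$ | 152.55 | 10.30 |
| S3 | $[60,60]$ | 60 | 26.18 |
| S4 | $[120,120]$ | 120 | 13.09 |
| Stated range | $[0,125]$ | 156.25 | 10.05 |

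These margins far exceed the slip expected on a laboratory floor, so they do not conflict with the reported experiments. The limit is tighter on slow links: for delays in $[0,2.5]$ s it is about $0.50$ rad/s.

Formula (1) also gives the value of a buffer that uses time stamps to make every delay equal to $H$. Such a buffer multiplies the slip margin by $D/H$. It gains nothing when $H\le2H_0$, and it never gains more than 25%.

The controller of Section II-B is meant to establish the margin. Its speeds span a very wide range, it uses exact pose measurements, and its ultimate bound has not been optimized.

## IV. Conclusion

For a velocity-commanded WMR whose delay varies arbitrarily in $[H_0,H]$, robustness to all bounded ranges of positive speed gain and all bounded skid is achievable when $cD<\pi/2$ and unachievable when $cD>\pi/2$. The effective delay $D$ equals $H$ until the delay varies by a factor of two, and it rises to $5H/4$ as $H_0$ falls to zero. The boundary case, the exact margin for a fixed gain range, and the exact margin for torque inputs under a varying delay are not settled here.
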